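# THE WORST-CASE RADIUS IN THE LARGE DEVIATION PRINCIPLE FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the empirical measure of an i.i.d. sample of law $\mu$, and let $\mathfrak F$ be a countable class of functions with values in $[0,1]$. Wu's large deviation principle in $\ell_\infty(\mathfrak F)$ bounds the probability that $L_n$ leaves a fixed neighborhood of an entropy level set. We ask how fast the radius $\delta_n$ of that neighborhood may tend to zero. Using quasirandom graphs, we construct a class of sets that is Donsker under every law of finite relative entropy, but for which $n^{1/3}\delta_n\to\infty$ is necessary. This condition is sufficient for every $\mathfrak F$ with that Donsker property. If the Donsker property is assumed for all densities in $L(\log L)^\beta$, $\beta>0$, the exact worst-case exponent is $1/(2+\beta)$. We also prove a large deviation principle for the norm of $L_n-\mu$ for every $\mathfrak F$ as above, Glivenko–Cantelli or not.

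*AMS subject classifications.* 60F10, 60B12, 60E15.

*Key words and phrases.* Large deviations, empirical processes, Donsker classes, quasirandom graphs, isoperimetric inequality.

## 1. Introduction and main results.

Fix a probability measure $\mu$ on a measurable space $(E,\mathscr E)$, and let $L_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, where the $X_i$ are independent with law $\mu$. We write $\mathbb P_\nu,\mathbb E_\nu$ when their law is $\nu$ instead, and $h(\nu;\mu)$ for the relative entropy. Our classes of measurable functions satisfy

$$\mathfrak F\text{ is countable and }0\le f\le1\text{ for every }f\in\mathfrak F.\tag{H}$$

Measures are viewed as elements of $\ell_\infty(\mathfrak F)$, whose norm is denoted by $\|\cdot\|$.

Wu ([20], Theorem 1) proved that $L_n$ satisfies the large deviation principle (LDP) in $\ell_\infty(\mathfrak F)$, with the rate function induced by $h$, if and only if $\mathfrak F$ is totally bounded in $L^2(\mu)$ and $\|L_n-\mu\|\to0$ in probability. Put

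$$d_a(L_n)=\inf\{\|L_n-\nu\|:\ h(\nu;\mu)\le a\}.$$

This is measurable, because the laws $\nu\ll\mu$ form a separable set for $\|\cdot\|$. Apart from compactness of the level sets, the LDP consists of the following two estimates, with $\delta_n$ equal to an arbitrary positive constant:

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(d_a(L_n)>\delta_n\big)\le-a\qquad\text{for all }a>0,\tag{1.1}$$

$$\liminf_{n\to\infty}\frac1n\log\mathbb P\big(\|L_n-\nu\|\le\delta_n\big)\ge-h(\nu;\mu)\qquad\text{for all }\nu.\tag{1.2}$$

Wu's hypotheses are necessary, so we try to strengthen his conclusion. How fast may $\delta_n$ tend to zero?

By the usual change of measure, (1.2) holds at $\nu$ once $\mathbb P_\nu(\|L_n-\nu\|\le\delta_n)\to1$. Thus, if $\mathfrak F$ is $\nu$-Donsker for every $\nu$ of finite entropy, the condition $\sqrt n\,\delta_n\to\infty$ suffices. One expects the same for (1.1), since a deviating sample should resemble an i.i.d. sample from some such $\nu$. This is correct for Vapnik–Chervonenkis classes, but our first theorem shows that it is false in general.

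For $\beta>0$ let

$$\mathscr P_\beta=\Big\{\text{probability measures }\nu\ll\mu:\ \int\Big(\log_+\frac{d\nu}{d\mu}\Big)^\beta d\nu<\infty\Big\}.$$

The set $\mathscr P_1$ consists of the laws of finite entropy, and $\mathscr P_\beta$ grows as $\beta$ decreases.

**THEOREM 1.** *For every $\beta>0$ there are a probability space $(E,\mathscr E,\mu)$, a countable class $\mathfrak F$ of indicators and a constant $C_\beta$ such that:*

(i) *$\mathfrak F$ is $\nu$-Donsker for every $\nu\in\mathscr P_\beta$;*

(ii) *for all $a,t>0$ and all sufficiently large $n$,*

$$\mathbb P\big(d_a(L_n)>t\,n^{-1/(2+\beta)}\big)\ge\exp\big(-C_\beta(t+t^2)\,n\big).$$

The exponent on the right does not depend on $a$. For $\beta=1$ and $\delta_n=o(n^{-1/3})$, the probability in (1.1) is therefore not even exponentially small, however large $a$ is.

The converse follows from an inequality valid for all classes. Let $(\varepsilon_i)$ be independent symmetric signs, independent of the sample, and set

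$$H_\nu(k)=\mathbb E_\nu\Big\|\sum_{i\le k}\varepsilon_i\delta_{X_i}\Big\|,\qquad H^*(k,\ell)=\sup\{H_\nu(k):\ h(\nu;\mu)\le\ell\}.$$

Here $H_\mu$ is the function $H$ of [20].

**THEOREM 2.** *Let $a>0$ and $0<\epsilon<1$. There is a constant $C=C(a,\epsilon)$ such that, under* (H), *for all integers $n\ge1$ and $J\ge0$ with $4^J\le n$,*

$$\mathbb P\big(d_a(L_n)>C\Delta\big)\le e^{-(1-\epsilon)na},\qquad\text{where}\quad\Delta=2^{-J}+\frac1n\sum_{0\le j<J}2^jH^*\big(\lfloor n/4^j\rfloor,2^j\big).$$

Together, the two theorems determine the exponent.

**COROLLARY 3.** *Let $\beta>0$ and $\delta_n>0$. The following are equivalent:*

(i) *(1.1) and (1.2) hold for every $\mu$ and every class satisfying* (H) *that is $\nu$-Donsker for all $\nu\in\mathscr P_\beta$;*

(ii) *(1.1) holds for the class of Theorem 1;*

(iii) *$n^{1/(2+\beta)}\delta_n\to\infty$.*

**REMARKS.**

(i) Wu notes that his theorems apply to every $\mu$-Donsker class satisfying (H). Taking $\beta$ large in Theorem 1 shows that no radius $n^{-c}$, $c>0$, works for all such classes.

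(ii) Arcones [1] found necessary and sufficient conditions for the LDP over unbounded classes, and Dembo and Zajic [10] studied uniformity in the underlying law. In these works the radius is fixed. Finite-sample forms of Sanov's theorem appear in Csiszár [8] and Balsubramani [4]. Nonlinear large deviation theory [2, 3, 6] gives error terms involving the complexity of a set of gradients over the whole space. To our knowledge, neither Theorem 1 nor its converse was known.

(iii) The example uses the counting argument for quasirandom graphs [7] and the classical first moment bound on the independence number. For Theorem 2 we condition on a rare event, as in [8], and then on some of the coordinates. That second device is borrowed from correlation rounding [14, 15] and entropic de Finetti theorems [12]. We combine it with an isoperimetric inequality of Talagrand and iterate.

(iv) Section 3 treats classes for which Wu's conditions fail.

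## 2. Proofs of the main results.

Put $\Psi(x)=\int_0^x\log^\beta(e+y)\,dy$ and $M(\nu)=\int\Psi(d\nu/d\mu)\,d\mu$. The function $\Psi$ is convex and increasing, and

$$\max\Big\{x,\ \frac x2\log^\beta\Big(e+\frac x2\Big)\Big\}\le\Psi(x)\le x\log^\beta(e+x).\tag{2.1}$$

Hence $M$ is convex, $M\ge1$ and $\mathscr P_\beta=\{M<\infty\}$.

Let $q\ge2$ be a power of $2$, and let $\pi$ be the uniform law on $V=\mathbb F_q^d$. Join two distinct points $x,y\in V$ by an edge when $x\cdot y=0$. Call a subset of $V$ *edge-free* if no two of its points are joined. The example rests on the fact that samples from this graph look like Erdős–Rényi graphs under every law that is not too concentrated.

**LEMMA 1.** *Given $q$ and an integer $s\ge1$, the following hold for all large $d$.*

(i) *For $m\le s$, a sample of size $m$ from $\pi$ lies in an edge-free set with probability at least $\frac12e^{-m^2/q}$.*

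(ii) *Let $\alpha$ be any measure on $V$ with $\alpha(V)\le1$ and $\int\Psi(d\alpha/d\pi)\,d\pi\le s$. Then $\alpha(v)\le s^{-6}$ for every $v\in V$.*

(iii) *For such an $\alpha$ and $n\le s^6$, let $Y_1,\dots,Y_n$ be i.i.d. in $V\cup\{\partial\}$, equal to $v\in V$ with probability $\alpha(v)$. Let $T$ be the maximum of $\#\{i:Y_i\in S\}$ over edge-free sets $S\subset V$. Then*

$$\mathbb ET\le8q^{3/4}\big(n\alpha(V)\big)^{1/4}.$$

**PROOF.** Write $u=d\alpha/d\pi$, $D=|V|^{1/4}$ and $\kappa=s\sup_{x>D}x/\Psi(x)$. Then $\alpha(u>D)\le\kappa$, and this also holds trivially for $\alpha=\pi$. By (2.1), $\kappa\to0$ as $d\to\infty$. Every atom of $\alpha$ has mass at most $\kappa+D/|V|$, which proves (ii).

Let $W(x,y)$ be $0$ if $x$ and $y$ are joined, and $1$ otherwise. We claim that, for $|g_1|,|g_2|\le1$,

$$\Big|\iint\Big(W(x,y)-1+\frac1q\Big)g_1(x)g_2(y)\,d\alpha(x)\,d\alpha(y)\Big|\le\eta:=2\kappa+\frac D{|V|}+\frac D{|V|^{1/2}}.\tag{2.2}$$

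Restricting $\alpha$ to $\{u\le D\}$ changes the integral by at most $2\kappa$. After that, replacing $W$ by $1_{\{x\cdot y\ne0\}}$ changes it by at most $D/|V|$, since the two differ only on the diagonal. Finally,

$$1_{\{x\cdot y=0\}}-\frac1q=\frac1q\sum_{\chi\neq1}\chi(x\cdot y),$$

where $\chi$ runs over the nontrivial additive characters of $\mathbb F_q$. Each matrix $|V|^{-1/2}(\chi(x\cdot y))_{x,y}$ is unitary, and the functions $g_iu1_{\{u\le D\}}$ have norm at most $\sqrt D$ in $L^2(\pi)$. This gives (2.2). Note that $\eta\to0$ as $d\to\infty$.

Points $y_1,\dots,y_m$ lie in an edge-free set exactly when $\prod_{i<l}W(y_i,y_l)=1$. Replace the factors of this product by $1-1/q$ one at a time, applying (2.2) with the other variables frozen. We obtain

$$\Big|\int\prod_{i<l}W(y_i,y_l)\,d\alpha^{\otimes m}-\alpha(V)^m\Big(1-\frac1q\Big)^{m(m-1)/2}\Big|\le m^2\eta.\tag{2.3}$$

Taking $\alpha=\pi$ and using $1-1/q\ge e^{-2/q}$ gives (i).

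For (iii), put $w=n\alpha(V)$. Since $\mathbb ET\le w$, we may assume $w>q$. By (2.3) and a union bound,

$$\mathbb P(T\ge m)\le\Big(\frac{ew}m\,e^{-(m-1)/(2q)}\Big)^m+\binom nm m^2\eta.$$

The first term is at most $2^{-m}$ when $m>m_0:=\lceil2q\log(2ew/q)\rceil$. For large $d$ we have $2^nn^2\eta\le1$ for all $n\le s^6$. Hence

$$\mathbb ET\le m_0+2\le q\big(2\log(2ew/q)+3\big)\le8q(w/q)^{1/4}.\qquad\square$$

**PROOF OF THEOREM 1.** For $j\ge1$ set

$$q_j=2^j,\qquad\ell_j=q_j^{1/\beta},\qquad s_j=\lceil\ell_j^{2+\beta}\rceil.$$

Choose $(V_j,\pi_j)$ by Lemma 1 with $q=q_j$ and $s=s_j$, and so large that $s_j/|V_j|\le e^{-s_j}$. Let $E=[0,\infty)\times\prod_{j\ge1}V_j$, with coordinates $x_0,x_1,\dots$. Let $\mu$ be the product of the standard exponential law and the $\pi_j$. The sets $A_j=\{x_0\ge\ell_j\}$ decrease, and $\mu(A_j)=e^{-\ell_j}$. Let $\mathfrak F_j$ be the finite class of indicators of the sets

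$$A_j\cap\{x_j\in S\},\qquad S\subset V_j\text{ edge-free},\quad|S|\le s_j,$$

and let $\mathfrak F=\bigcup_j\mathfrak F_j$.

*Proof of* (i). Fix $\nu\in\mathscr P_\beta$. We have

$$\nu(A_j)\le e^{\ell_j/2}\mu(A_j)+\nu\Big(\log\frac{d\nu}{d\mu}>\frac{\ell_j}2\Big)=o(\ell_j^{-\beta}).$$

Thus $\theta_J:=\sup_{j\ge J}q_j\nu(A_j)$ tends to zero. Take $J$ with $s_J\ge M(\nu)$. By Jensen's inequality, for $j\ge J$ the measure $\alpha_j(v)=\nu(A_j\cap\{x_j=v\})$ satisfies the hypothesis of Lemma 1(ii). We bound $H_\nu(n)$ for the class $\bigcup_{j\ge J}\mathfrak F_j$ by dividing the indices $j\ge J$ into three groups.

First consider the indices with $q_j^2>n$, and let $j_0$ be the least of them. All the corresponding sets lie in $A_{j_0}$. Together they contribute at most $n\nu(A_{j_0})\le\theta_J\sqrt n$.

Next suppose that $q_j^2\le n\le s_j^6$. By Lemma 1(iii), $\mathfrak F_j$ contributes at most

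$$8q_j^{3/4}(n\theta_J/q_j)^{1/4}=8\theta_J^{1/4}\sqrt n\,(q_j^2/n)^{1/4}.$$

The sum over these $j$ is at most $32\theta_J^{1/4}\sqrt n$.

Finally suppose that $n>s_j^6$. Let $\xi_v$ be the sum of the signs $\varepsilon_i$ over those $i\le n$ with $X_i\in A_j\cap\{x_j=v\}$. Then $\mathbb E_\nu\xi_v^4\le n\alpha_j(v)+3n^2\alpha_j(v)^2$. By Lemma 1(ii), $\mathfrak F_j$ contributes at most

$$s_j\,\mathbb E_\nu\max_v|\xi_v|\le s_j\big(n+3n^2s_j^{-6}\big)^{1/4}\le\sqrt{2n/s_j}.$$

Since $s_j\ge2^j$, the sum over these $j$ is at most $5\cdot2^{-J/2}\sqrt n$.

By symmetrization,

$$\sup_n\ \sqrt n\ \mathbb E_\nu\sup_{j\ge J}\sup_{f\in\mathfrak F_j}|L_n(f)-\nu(f)|\le2\big(\theta_J+32\theta_J^{1/4}+5\cdot2^{-J/2}\big),$$

and the right side tends to zero as $J\to\infty$. The remaining class $\bigcup_{j<J}\mathfrak F_j$ is finite. The finite partition criterion for asymptotic tightness ([19], Theorem 1.5.6) and the multivariate central limit theorem now show that $\mathfrak F$ is $\nu$-Donsker.

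*Proof of* (ii). Put $\Lambda=n^{1/(2+\beta)}$, and let $j$ be the least index with $\ell_j\ge\Lambda$. Then $\ell_j\le2^{1/\beta}\Lambda$, $q_j\ge\Lambda^\beta$ and $s_j\ge n$. Let $m=\lceil2tn/\Lambda\rceil$. For large $n$ we have $m\le3tn/\Lambda\le n$.

Consider the event that $X_1,\dots,X_m$ lie in $A_j$ and their $j$th coordinates form an edge-free set. By Lemma 1(i), its probability is at least

$$\tfrac12\exp\big(-m\ell_j-m^2/q_j\big)\ge\tfrac12\exp\big(-(3\cdot2^{1/\beta}t+9t^2)n\big).$$

On this event $L_n(f)\ge2t/\Lambda$ for some $f\in\mathfrak F_j$. On the other hand, $\mu(f)\le s_j/|V_j|\le e^{-n}$ for every $f\in\mathfrak F_j$. So if $h(\nu;\mu)\le a$, the entropy inequality gives

$$n\,\nu(f)\le a+\log\int e^{nf}d\mu\le a+1.\tag{2.4}$$

On our event, therefore, $d_a(L_n)\ge2t/\Lambda-(a+1)/n$, which exceeds $t/\Lambda$ for large $n$. $\square$

We turn to the converse. For $x\in E^k$ put $R(x)=\mathbb E\|\sum_{i\le k}\varepsilon_i\delta_{x_i}\|$, so that $H_\nu(k)=\int R\,d\nu^{\otimes k}$. The function $R$ is symmetric, at most $k$, and subadditive under concatenation. By Jensen's inequality, deleting points does not increase it.

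For probability measures $\nu,\nu'$, a number $0<t\le1$ and integers $m,k\ge1$,

$$H_{t\nu+(1-t)\nu'}(mk)\ge\big(1-(1-t)^m\big)H_\nu(k).\tag{2.5}$$

To see this, divide the sample into $k$ groups of size $m$. In each group keep only the first point drawn from the component $\nu$, if there is one. Then apply Jensen's inequality to the indicators that there is one. Taking $m=1$ and $\nu'=\mu$, and using the convexity of $h$, we get

$$H_\nu(k)\le\big(1+h(\nu;\mu)/\ell\big)H^*(k,\ell)\qquad\text{for all }\ell>0.\tag{2.6}$$

**LEMMA 2.** *Let $N_\nu(x)$ be the least number of points that must be deleted from $x\in E^k$ to make $R$ at most $4H_\nu(k)$. For every probability measure $Q$ on $E^k$,*

$$\int N_\nu\,dQ\le2+h(Q;\nu^{\otimes k})/\log2.$$

**PROOF.** Talagrand's inequality for control by two points ([18], Theorem 3.1.1) states that

$$\int2^{N(A,x)}\,d\nu^{\otimes k}(x)\le\nu^{\otimes k}(A)^{-2},\qquad N(A,x)=\min_{y,y'\in A}\#\{i:x_i\notin\{y_i,y_i'\}\}.$$

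Take $A=\{R\le2H_\nu(k)\}$, which has measure at least $1/2$. Monotonicity and subadditivity of $R$ give $N_\nu\le N(A,\cdot)$, so $\int2^{N_\nu}d\nu^{\otimes k}\le4$. (For measurability, map $E$ into $[0,1]^{\mathfrak F}$ and approximate $A$ from within by compact sets.) The entropy inequality completes the proof. $\square$

**LEMMA 3.** *Let $Q$ be $\mu^{\otimes w}$ conditioned on a symmetric event of probability at least $e^{-U}$. For $0\le i<w$, let $\nu_i$ be the conditional law under $Q$ of $X_{i+1}$ given $X_1,\dots,X_i$, and put $\varphi_i=\mathbb E_Qh(\nu_i;\mu)$. Then $\varphi_i$ is nondecreasing and $\varphi_i\le U/(w-i)$. If $i+k<w$, the conditional law $Q_i$ of $(X_{i+1},\dots,X_{i+k})$ given $X_1,\dots,X_i$ satisfies*

$$\mathbb E_Qh(Q_i;\nu_i^{\otimes k})\le k(\varphi_{i+k}-\varphi_i).$$

**PROOF.** The conditional laws exist because $Q$ has a density. The chain rule gives $\sum_i\varphi_i=h(Q;\mu^{\otimes w})\le U$. For $l\ge i$, exchangeability gives $\mathbb E_Q(\nu_l\mid X_1,\dots,X_i)=\nu_i$, and hence

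$$\varphi_l-\varphi_i=\mathbb E_Qh(\nu_l;\nu_i)\ge0.$$

The first two assertions follow. For the last, sum this identity over $i\le l<i+k$ and use the chain rule again. $\square$

For $U>0$ define the quantile

$$r(w,U)=\inf\big\{t:\ \mathbb P\big(R(X_1,\dots,X_w)>t\big)\le e^{-U}\big\}.$$

It is nondecreasing in both arguments and at most $w$. The next lemma halves the sample while increasing $U$ only by $w$.

**LEMMA 4.** *Let $w=Bk$, where $B$ is a multiple of $4$ with $B\ge192U/w$, and $k\ge64$ is an integer. For every $\ell>0$,*

$$r(w,U)\le G+r(w/2,U+w),\qquad\text{where}\quad G=12B\Big(1+\frac{4U}{w\ell}\Big)H^*(k,\ell).$$

**PROOF.** Let $t<r(w,U)$, and apply Lemma 3 to the event $\{R>t\}$. Put $p=3w/4$, so that $\varphi_p\le4U/w$. Cut the first $p$ indices into $3B/4$ consecutive blocks of length $k$. From the block following index $i$, remove $N_{\nu_i}$ points so that $R$ is at most $4H_{\nu_i}(k)$ on the rest of the block.

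By Lemmas 2 and 3, the expected number of removed points is at most

$$2B+\frac{k\varphi_p}{\log2}\le2B+\frac{6U}B\le\frac w{16}.$$

By (2.6), the sum of $4H_{\nu_i}(k)$ over the blocks has expectation at most $G/4$. Hence, with $Q$-probability at least $1/2$, at most $w/4$ points are removed and that sum is at most $G$.

In this case the removed points and the last $w/4$ points form a subsample of size at most $w/2$. By subadditivity, $R>t-G$ on this subsample, and we may enlarge it to size exactly $w/2$. A union bound over subsamples gives

$$2^w\,\mathbb P\big(R(X_1,\dots,X_{w/2})>t-G\big)>\tfrac12e^{-U}.$$

Since $2^{w+1}\le e^w$, it follows that $t-G\le r(w/2,U+w)$. $\square$

**PROOF OF THEOREM 2.** Since $d_a(L_n)\le1$ and $\Delta\ge n^{-1/2}$, we may assume that $\epsilon n\ge4$. Put $r=r(n,(a+1)n)$. We first show that

$$\mathbb P\big(d_a(L_n)>\delta\big)\le e^{-(1-\epsilon)na}\qquad\text{whenever}\quad\delta>\frac{32(r+1)}{\epsilon^2n}.\tag{2.7}$$

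Suppose that this probability is larger, and apply Lemma 3 to the event $\{d_a(L_n)>\delta\}$. Let $p=\lfloor\epsilon n/2\rfloor\ge\epsilon n/4$. Then

$$\varphi_p\le\frac{(1-\epsilon)a}{1-\epsilon/2}\le(1-\epsilon/2)a.$$

By Markov's inequality, $h(\nu_p;\mu)\le a$ with $Q$-probability at least $\epsilon/2$. Consequently

$$\mathbb E_Q\|L_n-\nu_p\|\ge\epsilon\delta/2.\tag{2.8}$$

Let $L'$ be the empirical measure of $X_{p+1},\dots,X_{2p}$. Interchanging $X_i$ and $X_{p+i}$ preserves $Q$, and the density of $Q$ is at most $e^{na}$. Therefore

$$\mathbb E_Q\|L_p-L'\|\le\frac2p\,\mathbb E_QR(X_1,\dots,X_n)\le\frac2p\big(r+ne^{-n}\big)\le\frac{2(r+1)}p.$$

The same bound holds for $\mathbb E_Q\|L_p-\nu_p\|$, since $\nu_p=\mathbb E_Q(L'\mid X_1,\dots,X_p)$. It also holds for $\mathbb E_Q\|L_p-L_n\|$. Indeed, $L_n$ is a convex combination of $L_p$ and the empirical measures of the $p$-point subsamples of $X_{p+1},\dots,X_n$. Thus $\mathbb E_Q\|L_n-\nu_p\|\le16(r+1)/(\epsilon n)$, which contradicts (2.8). This proves (2.7).

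It remains to show that $r\le C(a)\,n\Delta$. Let $w_0$ be the power of $2$ in $[n,2n)$, and let $K$ be the least power of $2$ with $K\ge192(a+3)$. Set

$$w_j=2^{-j}w_0,\qquad U_j=(a+1)w_0+\sum_{i<j}w_i,\qquad B_j=K2^j,\qquad k_j=\frac{w_0}{K4^j}.$$

Then $U_j/w_j\le(a+3)2^j$ and $k_j\le n/4^j$. As long as $k_j\ge64$, Lemma 4 applies with $\ell=2^j$ and gives

$$r(w_j,U_j)\le12K(4a+13)\,2^jH^*\big(\lfloor n/4^j\rfloor,2^j\big)+r(w_{j+1},U_{j+1}).$$

Start from $r\le r(w_0,U_0)$, and stop at the first $j$ for which $j=J$ or $k_j<64$. The remaining quantile is at most $w_j$. In the first case $w_j\le2n2^{-J}$. In the second, $w_j\le8\sqrt{2Kn}\le8\sqrt{2K}\,n2^{-J}$. This proves the bound on $r$. Since $1/n\le\Delta$, the theorem follows from (2.7). $\square$

**PROOF OF COROLLARY 3.** (i) $\Rightarrow$ (ii) follows from Theorem 1(i).

(ii) $\Rightarrow$ (iii). If $\delta_n\le tn^{-1/(2+\beta)}$ for infinitely many $n$, then Theorem 1(ii) contradicts (1.1) for any $a>C_\beta(t+t^2)$.

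(iii) $\Rightarrow$ (i). Constants may now depend on $\mathfrak F$, $\mu$ and $\beta$. A bounded $\nu$-Donsker class satisfies $H_\nu(k)=O(\sqrt k)$; see [19], Section 2.3. This bound is automatically uniform on $\{M\le1+2^\beta\}$. Otherwise that set would contain laws $\nu_i$ with $H_{\nu_i}(k_i)\ge4^i\sqrt{k_i}$ for some $k_i$. The law $\nu=\sum_{i\ge1}2^{-i}\nu_i$ would lie in $\mathscr P_\beta$, and (2.5) would give $H_\nu(k_i)\ge2^i\sqrt{k_i}$, a contradiction.

For any $\nu\in\mathscr P_\beta$, apply (2.5) with $m=\lceil M(\nu)\rceil$, $t=1/m$ and $\nu'=\mu$. Since $M(\mu)\le2^\beta$, we obtain

$$H_\nu(k)\le C\sqrt{kM(\nu)}.\tag{2.9}$$

We claim that, for $\ell\ge1$,

$$H^*(k,\ell)\le\begin{cases}C\sqrt{k\ell^\beta},&\beta\le1,\\ C(k\ell)^{\beta/(1+\beta)},&\beta\ge1.\end{cases}\tag{2.10}$$

Let $h(\nu;\mu)\le\ell$ and $\rho=d\nu/d\mu$, so that $\int\log(e+\rho)\,d\nu\le3\ell$. If $\beta\le1$, then $M(\nu)\le(3\ell)^\beta$ by (2.1) and Jensen's inequality, and (2.9) applies.

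If $\beta>1$, put $y=(k\ell)^{1/(1+\beta)}$ and $A=\{\log(e+\rho)\le y\}$. Let $\nu'=\nu(\cdot\cap A)+\nu(A^c)\mu$. Its density is at most $\rho1_A+1$, so $M(\nu')\le C\ell y^{\beta-1}$. Also $\nu(A^c)\le3\ell/y$. Coupling the two samples gives

$$H_\nu(k)\le H_{\nu'}(k)+k\nu(A^c)\le C\sqrt{k\ell y^{\beta-1}}+3k\ell/y=(C+3)y^\beta.$$

This proves (2.10).

Now take $J=\lfloor\log_2\Lambda\rfloor$ in Theorem 2, where $\Lambda=n^{1/(2+\beta)}$. The $j$th summand contributes to $\Delta$ at most $C2^{j\beta/2}n^{-1/2}$ if $\beta\le1$, and at most $C(2^j/n)^{1/(1+\beta)}$ if $\beta\ge1$. Both bounds are geometric in $j$, and summing gives $\Delta\le C/\Lambda=o(\delta_n)$. As $\epsilon$ is arbitrary, (1.1) follows.

Finally, if $h(\nu;\mu)<\infty$, then (2.10) and symmetrization give $\mathbb E_\nu\|L_n-\nu\|=o(1/\Lambda)$. The change of measure yields (1.2). $\square$

## 3. Extension to classes without a law of large numbers.

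The deviations in Theorem 1 are not produced by any i.i.d. change of law with bounded entropy, but they tend to zero. One might expect such deviations to persist at a fixed size when $\mathfrak F$ is not Glivenko–Cantelli. They do not. Although the LDP in $\ell_\infty(\mathfrak F)$ is then lost, the distance from $L_n$ to any fixed point still satisfies an LDP given by changes of law.

**THEOREM 4.** *Assume only* (H). *Let $\Phi\in\ell_\infty(\mathfrak F)$ and $Z_n=\|L_n-\Phi\|$. The limit $z(\nu)=\lim_n\mathbb E_\nu Z_n$ exists for every $\nu$. Under $\mathbb P$, the sequence $Z_n$ satisfies the LDP on $\mathbb R$ with speed $n$ and good rate function*

$$I(x)=\inf\{h(\nu;\mu):\ z(\nu)=x\}.$$

The existence of such limits goes back to Steele [16], and Talagrand [17] characterized the failure of the uniform law of large numbers. Our approximation of kernels below is standard in the large deviation theory of $U$-statistics; see [11]. The additional ingredient is the almost sure minorant (3.2).

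**PROOF.** Regard $Z_k$ as a function on $E^k$, put $z_k(\nu)=\mathbb E_\nu Z_k$, and write $U_n(\psi)$ for the $U$-statistic with kernel $\psi$. Convexity of the norm gives $Z_n\le U_n(Z_k)$ for $k\le n$. Hence $z_k(\nu)$ decreases to a limit $z(\nu)$. Changing one observation changes $Z_n$ by at most $1/n$. Thus $z$ is Lipschitz in total variation, and $Z_n\to z(\nu)$ in $\mathbb P_\nu$-probability. The lower bound of the LDP follows by a change of measure.

For arbitrary probability measures $\nu_1,\dots,\nu_n$ with average $\bar\nu$, we have

$$z(\bar\nu)\le\int Z_n\,d(\nu_1\otimes\dots\otimes\nu_n).\tag{3.1}$$

Indeed, draw $Nn$ points from $\bar\nu$ by first choosing their components. After changing at most $n\sqrt N$ points on average, we obtain a rearrangement of $N$ independent vectors of law $\nu_1\otimes\dots\otimes\nu_n$. By convexity, $z_{Nn}(\bar\nu)$ exceeds the right side of (3.1) by at most $N^{-1/2}$.

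Apply (3.1) to $k$ copies each of $\nu$ and $\nu'$, and let $k\to\infty$. This shows that $z$ is midpoint convex, hence convex. Its restriction to the probability densities extends, by infimal convolution with the norm, to a convex Lipschitz function on $L^1(\mu)$. By the Hahn–Banach theorem, for each $\nu\ll\mu$ there is a bounded measurable $g_\nu$ such that

$$\nu(g_\nu)=z(\nu),\qquad\nu'(g_\nu)\le z(\nu')\quad\text{for all probability measures }\nu'\ll\mu.$$

Now take $\nu_i=\mu(\cdot\mid A_i)$ in (3.1). We find that $Z_n-L_n(g_\nu)$ has a nonnegative integral over every measurable rectangle $A_1\times\dots\times A_n$. Therefore

$$Z_n\ge L_n(g_\nu)\qquad\text{almost surely, for every }n.\tag{3.2}$$

Let $\tau$ be the topology on probability measures generated by the bounded measurable functions. The set $K_a=\{\nu:h(\nu;\mu)\le a\}$ is $\tau$-compact, and Sanov's theorem holds in this topology [9]. Fix $a,\epsilon>0$ and $\nu\in K_a$. Choose $k$ with $z_k(\nu)<z(\nu)+\epsilon$, and put $\theta=(ak+1)/\epsilon$.

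By martingale convergence there are a finite partition of $E$ and a symmetric kernel $\psi$ on $E^k$, constant on products of its cells, such that $\omega=|Z_k-\psi|$ satisfies $\log\int e^{\theta\omega}d\mu^{\otimes k}\le1$. The entropy inequality and Hoeffding's representation of a $U$-statistic as an average of means of independent blocks [13] give, respectively,

$$\sup_{\nu'\in K_a}\int\omega\,d\nu'^{\otimes k}\le\epsilon,\qquad\mathbb P\big(U_n(\omega)>\epsilon\big)\le e^{-ak\lfloor n/k\rfloor}.\tag{3.3}$$

The set

$$O_\nu=\Big\{\nu':\ \nu'(g_\nu)>z(\nu)-\epsilon,\quad\int\psi\,d\nu'^{\otimes k}<z(\nu)+2\epsilon\Big\}$$

is $\tau$-open and contains $\nu$. By (3.3), $|z-z(\nu)|<3\epsilon$ on $O_\nu\cap K_a$. Hence $z$ is $\tau$-continuous on each $K_a$, and $\{I\le a\}=z(K_a)$ is compact.

Suppose that $L_n\in O_\nu$ and $U_n(\omega)\le\epsilon$. Since $U_n(\psi)-\int\psi\,dL_n^{\otimes k}=O(1/n)$ uniformly, (3.2) shows that for large $n$, almost surely on this event,

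$$z(\nu)-\epsilon<Z_n\le U_n(\psi)+\epsilon<z(\nu)+4\epsilon.$$

Cover $K_a$ by finitely many sets $O_\nu$. Sanov's theorem for the complement of their union, together with (3.3), gives

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\operatorname{dist}(Z_n,\{I\le a\})\ge4\epsilon\big)\le-a.$$

As the level sets are compact, this is the upper bound of the LDP. $\square$

**REMARK.** We have $z(\nu)=0$ exactly when $\mathfrak F$ is $\nu$-Glivenko–Cantelli and $\nu=\Phi$ on $\mathfrak F$. So Theorem 4 identifies the local rate of $L_n$ at $\Phi$ for every class satisfying (H). It is Wu's infimum of the entropy, restricted to the laws under which $\mathfrak F$ is Glivenko–Cantelli.

## Concluding remarks.

(i) The example also concerns the ordinary tail of the norm. Take $\beta=1$ and keep only the finite class $\mathfrak F_j$ used at sample size $n$. By (2.4) and (2.10), $\mathbb E_\nu\|L_n-\mu\|=O(n^{-1/2})$ uniformly on each entropy ball. Yet $\|L_n-\mu\|>n^{-1/3}$ with probability at least $e^{-Cn}$. Thus, uniformly over classes, means under i.i.d. changes of law do not determine the tail quantiles, even up to constant factors.

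(ii) Suppose that $\mathbb E_\nu\|L_n-\nu\|=O(n^{-\gamma})$ for every $\nu$ of finite entropy, where $0<\gamma\le1/2$. The argument for (2.9), with $h$ in place of $M$, gives $H^*(k,\ell)\le C(k\ell)^{1-\gamma}$. Theorem 2 then gives (1.1) whenever $n^{\gamma/(1+\gamma)}\delta_n\to\infty$. By (2.10), the class of Theorem 1 with $\beta=1/\gamma-1$ satisfies this hypothesis. So the passage from $\gamma$ to $\gamma/(1+\gamma)$ is the exact worst-case loss in deducing large deviations from laws of large numbers.

(iii) Corollary 3 is a worst-case statement, and particular classes can do better. For a Vapnik–Chervonenkis class, $R\le C\sqrt n$ on all of $E^n$, so (2.7) gives (1.1) as soon as $\sqrt n\,\delta_n\to\infty$. We have not characterized the admissible radii of an individual class, and we have not treated the moderate deviations of [20].
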